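# On the Cost of Collusion in Secure Multiple Unicast Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends independent messages to $m$ destinations over an acyclic network with unit-capacity edges, while an eavesdropper wiretaps $k\ge1$ edges. Only the source has randomness, and destinations do not relay. We ask how much rate is lost if any $c$ destinations that pool their observations, without the eavesdropper, must also learn nothing about the other messages. The largest fraction of the secure capacity region that can be retained on every network is exactly $1$ for $c=1$, $2/3$ for $c=2$, and $1/2$ for every $c\ge3$. For two-layer networks with $c=m-1$, we find the capacity region and show that it is exactly what can be achieved by sending keys and ciphertexts separately. In contrast, for every fixed $c\ge2$, membership in the two-layer capacity region under vanishing error and leakage rate is undecidable.

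## I. Introduction

A server with many clients has to protect their data from outsiders and from each other. These two goals compete. Sharing keys among clients is an efficient defense against a wiretapper, but it exposes each client to symbols that the others use.

We study this conflict in the model of Agarwal, Cardone and Fragouli [1], [2]. A source has one message for each of $m$ destinations, and an external eavesdropper observes $k$ unit-capacity edges. Their cut-set outer bound was shown to be tight for $m=2$ in [2]. In [1] it was shown to be tight on separable networks when $k=1$, when $m=3$, or under a condition on the min-cuts. Those proofs pass through two-layer networks, in which every destination is connected to a subset of one layer of relays.

These works also uncovered a change of behavior. With two destinations, it is optimal to send keys and encrypted messages over different parts of the network. With three, a joint scheme can be strictly better. Three is also the smallest number of destinations for which two can collude against another. This suggests the question of this paper: *is the gain of joint coding paid for with privacy among the destinations, and what does it cost to restore that privacy?*

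We require that any $c$ destinations together learn nothing about the remaining messages. The coalition and the eavesdropper act separately, only the source has randomness, and destinations have no outgoing edges. For every $k\ge1$ we prove the following.

1. On every acyclic network, linear codes achieve the whole cut-set region if $c\le1$, two thirds of it if $c=2$, and half of it if $c\ge3$. None of these constants can be improved, even on two-layer networks (Theorem 4). In the worst case, three colluders thus cost as much as any larger number.
2. On two-layer networks with $c=m-1$, the capacity region is an explicit polytope, and it equals the region achieved by separating keys from ciphertexts (Theorem 5). Hence every secure code that beats separation leaks information to some coalition. The worst-case gain over separation is a factor of $3/2$ for $m=3$, and a factor of $2$ over all $m$.
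3. On two-layer networks with fixed $c\ge2$, and under vanishing error and leakage rate, membership in the capacity region is undecidable. This region need not be a polytope, and linear codes need not achieve it (Theorem 7).

The first two results hold with zero error and perfect secrecy. We do not prove the third under these stricter requirements.

**Related Work.** Secure network coding was introduced for multicast by Cai and Yeung [3]. The coset coding viewpoint that we use is developed in [4]. Khisti, Silva and Kschischang [5] treated two receivers and an external eavesdropper. Czap et al. [6] studied colluding receivers on a broadcast erasure channel with feedback, and found that generating keys before using them is optimal in the cases they solve.

Distributed multi-user secret sharing [7], [8], [9] has the two-layer topology and requires privacy from single users. It has no wiretapper, and a user reads the entire content of each adjacent node. Our relays can send different functions of their input to different destinations, and the choice of these functions is the core of our problem. Sayyari and Langberg [10] distribute keys in the presence of several eavesdropping nodes, under vertex-connectivity assumptions.

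Chan and Grant [11] encoded almost entropic functions into network coding problems, including secure ones. Our reduction follows this idea within the two-layer, unit-capacity model. Undecidability then comes from a theorem of Yashfe [12].

**Paper Organization.** Section II formulates the problem, and Section III gives the coding tools. Section IV describes the two-layer region in terms of entropy functions. Section V determines the worst-case cost of collusion. Sections VI and VII treat $c=m-1$ and fixed $c\ge2$, respectively.

## II. System Model and Problem Formulation

**Notation:** We write $[m]=\{1,\dots,m\}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. For random variables, $Y_{\mathcal A}=(Y_i)_{i\in\mathcal A}$. For subspaces, $U_{\mathcal A}=\sum_{i\in\mathcal A}U_i$ and $\dim(U|V)=\dim(U+V)-\dim V$. For a set function, $h(\mathcal A|\mathcal C)=h(\mathcal A\cup\mathcal C)-h(\mathcal C)$. We often omit braces in arguments.

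A network is a directed acyclic graph with a source $S$ and destinations $D_1,\dots,D_m$. The source has no incoming edges and the destinations have no outgoing edges. We denote by $M_{\mathcal A}$ the min-cut between $S$ and $\{D_i:i\in\mathcal A\}$.

In a *two-layer network*, $S$ has one edge to each of $t$ relays, and $D_i$ has one edge from each relay in a set $\mathcal M_i\subseteq[t]$. We put $\mathcal M_{\mathcal A}=\bigcup_{i\in\mathcal A}\mathcal M_i$, so that $M_{\mathcal A}=|\mathcal M_{\mathcal A}|$.

The source holds independent uniform messages $W_1,\dots,W_m$ and unlimited private randomness. In a code of block length $n$, each edge $e$ carries $X_e\in\mathbb F_q^n$, where the field may be chosen freely. Every node other than $S$ sends deterministic functions of what it receives. Entropies are in base $q$, and $R_i=H(W_i)/n$.

Let $Y_i$ be the collection of symbols entering $D_i$. For integers $k\ge1$ and $c\ge0$ we require

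$$H(W_i|Y_i)=0\quad\text{for all } i\in[m],\tag{1}$$

$$I(W_{[m]};X_{\mathcal Z})=0\quad\text{for all edge sets }\mathcal Z\text{ with }|\mathcal Z|\le k,\tag{2}$$

$$I(W_{[m]\setminus\mathcal C};Y_{\mathcal C})=0\quad\text{for all }\mathcal C\subseteq[m]\text{ with }|\mathcal C|\le c.\tag{3}$$

**Definition 1 (Secure Capacity Regions).** The region $\mathcal R_c$ is the closure of the set of rate tuples of codes that satisfy (1)–(3). The region $\widetilde{\mathcal R}_c\supseteq\mathcal R_c$ consists of the limiting rate tuples of code sequences for which the left sides of (1)–(3), divided by $n$, tend to zero.

The problem of [1] is the case $c=0$. By [2, Theorem 1], $\mathcal R_0$, and hence every $\mathcal R_c$, is contained in the *cut-set region*

$$\mathcal O=\{R\ge0:\ R_{\mathcal A}\le\max\{M_{\mathcal A}-k,0\}\ \text{ for all }\mathcal A\subseteq[m]\}.$$

**Definition 2 (Almost Entropic Function).** A *polymatroid* is a non-decreasing submodular set function that vanishes on $\emptyset$. It is *almost entropic* if it is a limit of joint entropy functions of finite random variables.

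The almost entropic functions on a given ground set form a closed convex cone [13].

## III. Secure Transmission Scheme

Suppose that the source feeds a vector $x\in\mathbb F^N$ into a linear network code over a finite field $\mathbb F$. Every observation is then described by a space of linear functionals of $x$. Let $U_i$ be the space observed by $D_i$, and $V_{\mathcal Z}$ the space observed on the edge set $\mathcal Z$.

As in [1] and [9], we choose the decoders first and derive the encoder from them. Where [9] uses Hall's theorem, we use Rado's theorem [14]: subspaces $L_1,\dots,L_s$ have linearly independent representatives if and only if $\dim L_{\mathcal I}\ge|\mathcal I|$ for all $\mathcal I\subseteq[s]$.

**Lemma 1.** *Let $r_1,\dots,r_m$ be non-negative integers such that*

$$r_{\mathcal A}\le\dim(U_{\mathcal A}|V_{\mathcal Z})\qquad\text{and}\qquad r_{\mathcal A}\le\dim(U_{\mathcal A}|U_{\mathcal C})\tag{4}$$

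*for all $\mathcal A$, all $|\mathcal Z|\le k$, and all $\mathcal C$ disjoint from $\mathcal A$ with $|\mathcal C|\le c$. Then, over a finite extension of $\mathbb F$, a linear encoder at the source delivers $r_i$ symbols to each $D_i$ and satisfies (1)–(3).*

*Proof.* Let $T_i$ be a matrix with $r_i$ rows, each a combination of a basis of $U_i$ with its own indeterminate coefficients. Let $T$ be the stack of all $T_i$.

Fix $\mathcal Z$ and apply Rado's theorem modulo $V_{\mathcal Z}$, with $r_i$ copies of each $U_i$. It shows that some maximal minor of $T$ modulo $V_{\mathcal Z}$ is a nonzero polynomial. The same holds modulo $U_{\mathcal C}$ for the rows of the $T_i$ with $i\notin\mathcal C$. Over a large enough extension field, we can choose the coefficients so that none of these finitely many minors vanishes.

The case $\mathcal Z=\emptyset$ shows that $T$ has full row rank. The source draws $x$ uniformly among the solutions of $T_ix=W_i$, $i\in[m]$. Then $x$ is uniform on the whole space, and $D_i$ can compute $W_i=T_ix$. Functionals of a uniform vector that are linearly independent modulo $V$ are statistically independent of the observation described by $V$. This gives (2) and (3). ∎

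The next lemma limits what each destination observes. Its proof adapts the classical uncrossing argument for Hall-type conditions with surplus, cf. [15].

**Lemma 2.** *Let $R\in\mathcal O$ have positive integer entries. Over any large enough field, there is a linear network code of block length one such that*

$$\dim U_i=R_i+k\ \text{ for all } i,\qquad \dim U_{\mathcal A}\ge R_{\mathcal A}+k\ \text{ for all }\mathcal A\ne\emptyset.\tag{5}$$

*Proof.* Send one coordinate of $x$ on each edge leaving $S$. For each $\mathcal A$, routing along $M_{\mathcal A}$ edge-disjoint paths shows that a minor of order $M_{\mathcal A}$ of the transfer matrix is a nonzero polynomial in the local coding coefficients [16]. We can therefore arrange $\dim U_{\mathcal A}=M_{\mathcal A}\ge R_{\mathcal A}+k$ for all nonempty $\mathcal A$ at once.

Now silence edges entering destinations, one at a time, for as long as the inequalities in (5) remain true. This affects no other edge. Call a nonempty $\mathcal A$ *tight* if $\dim U_{\mathcal A}=R_{\mathcal A}+k$. The function $\dim U_{\mathcal A}-R_{\mathcal A}$ is submodular and is at least $k$ on nonempty sets. Hence the tight sets containing a given $i$ are closed under intersection.

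Let $\mathcal F_i$ be the set of active edges entering $D_i$, so that $|\mathcal F_i|\ge R_i+k$. No $e\in\mathcal F_i$ can be silenced. Thus there is a tight set $\mathcal A_e\ni i$ such that the functional on $e$ is outside the span of those on the other active edges entering the destinations in $\mathcal A_e$.

The intersection $\mathcal A$ of these sets is tight, and

$$\dim U_{\mathcal A}=|\mathcal F_i|+\dim U_{\mathcal A\setminus\{i\}}.$$

If $\mathcal A\ne\{i\}$, the right side is at least $R_{\mathcal A}+2k$, a contradiction. Hence $\{i\}$ is tight. ∎

## IV. Secure Rate Region of Two-Layer Networks

A *profile* for relay $j$ is a polymatroid $h_j$ on $[m]$ such that $h_j([m])\le1$, and $h_j(i)=0$ whenever $j\notin\mathcal M_i$. It records how much of the relay's input each set of destinations receives.

**Theorem 3.** *In a two-layer network, a tuple $R\ge0$ belongs to $\widetilde{\mathcal R}_c$ if and only if there are almost entropic profiles $h_1,\dots,h_t$ such that, for all $\mathcal A\subseteq[m]$,*

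$$R_{\mathcal A}\le\sum_{j\notin\mathcal Z}h_j(\mathcal A)\qquad\text{for all }\mathcal Z\subseteq[t],\ |\mathcal Z|\le k,\tag{6}$$

$$R_{\mathcal A}\le\sum_{j}h_j(\mathcal A|\mathcal C)\qquad\text{for all }\mathcal C\subseteq[m]\setminus\mathcal A,\ |\mathcal C|\le c.\tag{7}$$

**Outer Bound:** Let $X_j$ be the input of relay $j$, and let $Y_{j,i}$ be what it sends to $D_i$. Write $o(n)$ for terms that vanish after division by $n$. Then

$$nR_{\mathcal A}\overset{(a)}{\le}H(W_{\mathcal A}|X_{\mathcal Z})+o(n)\overset{(b)}{\le}H(Y_{\mathcal A}|X_{\mathcal Z})+o(n)\overset{(c)}{\le}\sum_{j\notin\mathcal Z}H(Y_{j,\mathcal A})+o(n).$$

Here (a) uses secrecy, (b) uses decodability, and (c) holds because $Y_{j,\mathcal A}$ is a function of $X_j$. In the same way, privacy gives

$$nR_{\mathcal A}\le H(Y_{\mathcal A}|Y_{\mathcal C})+o(n)\le\sum_jH(Y_{j,\mathcal A}|Y_{j,\mathcal C})+o(n).$$

We obtain (6) and (7) by letting $h_j(\mathcal A)$ be the limit of $H(Y_{j,\mathcal A})/n$ along a subsequence on which all these bounded quantities converge.

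**Achievable Rate Region:** Appendix A gives a random binning scheme, whose error probability also tends to zero.

## V. Worst-Case Cost of Collusion

**Theorem 4.** *Let $k\ge1$, and put*

$$\alpha_c=\begin{cases}1,&c\le1,\\ 2/3,&c=2,\\ 1/2,&c\ge3.\end{cases}$$

*Every network satisfies $\alpha_c\,\mathcal O\subseteq\mathcal R_c\subseteq\mathcal O$, and linear codes suffice for the first inclusion. For every $\alpha>\alpha_c$, some two-layer network has $\alpha\,\mathcal O\not\subseteq\widetilde{\mathcal R}_c$.*

In particular $\mathcal R_0=\mathcal R_1=\mathcal O$. The constants therefore measure the loss relative to the true capacity region without collusion.

**Achievable Rate Region:** It suffices to achieve $\alpha_cR$ for rational $R\in\mathcal O$. Destinations with zero rate are sent nothing and can be ignored. Choose $n$ so that $nR$ is integral. Regard $n$ channel uses as one use of the network with $n$ parallel copies of each edge, and allow the eavesdropper any $nk$ of the copies. This only strengthens her.

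We may thus assume that $R$ has positive integer entries, and start from the code of Lemma 2.

**Case 1: $c\le1$.** Since $\dim V_{\mathcal Z}\le k$, the relations in (5) give

$$\dim(U_{\mathcal A}|V_{\mathcal Z})\ge R_{\mathcal A},\qquad \dim(U_{\mathcal A}|U_b)\ge R_{\mathcal A}\quad\text{for } b\notin\mathcal A.\tag{8}$$

By Lemma 1, $R$ is achievable.

**Case 2: $c=2$.** Run the network code three times on separate inputs, so that functionals lie in $\mathbb F^N\otimes\mathbb F^3$. Choose distinct $\theta_1,\dots,\theta_m\in\mathbb F$, and put

$$\phi_i(y)=y_0+\theta_iy_1+\theta_i^2y_2,\qquad L_i=\ker\phi_i\subseteq\mathbb F^3.$$

Any three of the $\phi_i$ are linearly independent. On each edge entering $D_i$, replace the three symbols by the two combinations given by a basis of $L_i$. Now $D_i$ observes $U_i'=U_i\otimes L_i$, and the eavesdropper observes a subspace of $V_{\mathcal Z}\otimes\mathbb F^3$. We verify (4) with $r=2R$.

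For any subspace $V$, choose a basis of $U_{\mathcal A}$ modulo $V$ in which each vector $u$ belongs to some $U_i$, $i\in\mathcal A$. The corresponding planes $u\otimes L_i$ are independent modulo $V\otimes\mathbb F^3$. Hence

$$\dim(U'_{\mathcal A}|V\otimes\mathbb F^3)\ge2\dim(U_{\mathcal A}|V).$$

Together with (8), this handles the eavesdropper and all coalitions of size at most one.

For $\mathcal C=\{a,b\}$, consider the linear map

$$\Phi(u\otimes y)=\big(\phi_a(y)\,u \bmod U_b,\ \ \phi_b(y)\,u\bmod U_a\big).$$

It vanishes on both $U'_a$ and $U'_b$. For $i\notin\mathcal C$, the pair $(\phi_a,\phi_b)$ maps $L_i$ onto $\mathbb F^2$, so $\Phi(U'_i)=(U_i\bmod U_b)\oplus(U_i\bmod U_a)$. Summing over $i\in\mathcal A$ and using (8), we obtain

$$\dim(U'_{\mathcal A}|U'_{\mathcal C})\ge\dim\Phi(U'_{\mathcal A})=\dim(U_{\mathcal A}|U_b)+\dim(U_{\mathcal A}|U_a)\ge2R_{\mathcal A}.$$

Lemma 1 now delivers $2R_i$ symbols to $D_i$ in three channel uses.

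**Case 3: $c\ge3$.** We use two phases, as in [2] and [6]. In the first channel use, the code of Case 1 delivers independent uniform keys $K_i\in\mathbb F^{R_i}$ in place of the messages. Since $R_{\mathcal A}\le M_{\mathcal A}$ for all $\mathcal A$, the max-flow min-cut theorem gives edge-disjoint paths from $S$, of which $R_i$ end at $D_i$. In the second channel use, we route $W_i+K_i$ along these paths.

The eavesdropper's first observation is independent of the keys, so she learns nothing even from all the ciphertexts. A coalition $\mathcal C$ of any size observes a function of $W_{\mathcal C}$ and of randomness that is independent of the messages. Thus $R/2$ is achievable.

**Outer Bound:** Given a tree, build a two-layer network with $k$ relays for each vertex and one destination for each tree edge. Connect each destination to the $2k$ relays at its two ends. A nonempty set $\mathcal A$ of tree edges covers at least $|\mathcal A|+1$ vertices, so $(k,\dots,k)\in\mathcal O$.

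Suppose that $(\alpha k,\dots,\alpha k)\in\widetilde{\mathcal R}_c$. Take profiles from Theorem 3, and let $h_v$ be the average of the profiles of the relays at vertex $v$. For a tree edge $e=uv$, apply (6) with $\mathcal A=\{e\}$ and with $\mathcal Z$ the relays at $u$. This gives

$$h_v(e)\ge\alpha\quad\text{for each end } v \text{ of } e.\tag{9}$$

In particular $\alpha\le1$, which settles $c\le1$.

For $c=2$, take a path with consecutive edges $e'$, $e=uv$, $e''$. Applying (7) to $e$ and the coalition $\{e',e''\}$, and then (9), gives

$$\alpha\le h_u(e|e')+h_v(e|e'')\le2(1-\alpha).$$

Hence $\alpha\le2/3$.

For $c\ge3$, take a path with edges $e_\ell=v_\ell v_{\ell+1}$ for $0\le\ell\le L$, and attach a pendant edge $f_\ell$ at each of $v_0,\dots,v_L$. Put $s_\ell=h_{v_\ell}(e_\ell,f_\ell)\in[0,1]$. For $\ell<L$, apply (7) to $e_\ell$ and the coalition $\{f_\ell,e_{\ell+1},f_{\ell+1}\}$:

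$$\alpha\le h_{v_\ell}(e_\ell|f_\ell)+h_{v_{\ell+1}}(e_\ell|e_{\ell+1},f_{\ell+1})\le(s_\ell-\alpha)+(1-s_{\ell+1}).$$

Summing over $\ell$ gives $2\alpha L\le L+s_0-s_L\le L+1$. For $\alpha>1/2$ this fails when $L$ is large. This proves Theorem 4. ∎

**Remark 1 (Separable networks).** In [1], a separable network is studied through a child two-layer network with the same min-cuts. Under collusion the two can have different capacities.

Take $k=1$ and $\mathcal M_i=\{i,i+1\}$ for $i\in[3]$. This is the path above, whose symmetric capacity for $c=2$ is $2/3$. Subdivide the edge from relay 3 to $D_3$ by a node $v$, and add an edge from relay 2 to $v$. No min-cut changes, and the new network is separable with the same child. Send $W_1+K,\ K,\ W_2+K,\ W_3+K$ to the four relays, and let $v$ forward $K$. This achieves $(1,1,1)$ for every $c$.

**Remark 2 (A coalition that includes the eavesdropper).** If (3) must hold with $(Y_{\mathcal C},X_{\mathcal Z})$ in place of $Y_{\mathcal C}$, the best constant becomes $1/(c+1)$.

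For achievability, proceed as in Case 2 with $c+1$ channel uses, and let $L_i$ be spanned by $(1,\theta_i,\dots,\theta_i^c)$. Some functional $\psi$ vanishes on $L_i$ exactly when $i\in\mathcal C$. The map $u\otimes y\mapsto\psi(y)u\bmod V_{\mathcal Z}$ annihilates the joint observation. For $\mathcal A$ disjoint from $\mathcal C$, it sends $U'_{\mathcal A}$ onto a space of dimension at least $R_{\mathcal A}$. The proof of Lemma 1 then applies.

For the converse, use a star with $c+1$ edges and center $v$. Wiretapping the leaf of $e$, the argument for Theorem 3 gives $\alpha\le h_v(e|\text{all other edges})$. These $c+1$ conditional values sum to at most one.

## VI. Secure Capacity for $c=m-1$

**Definition 3 (Separated Code).** A code for a two-layer network is *separated* if it satisfies (1) and (2), and every transmitted symbol is of one of two kinds.

- A *key symbol* depends only on the source's randomness. A relay forwards it to all its destinations.
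- A *ciphertext symbol* is a coordinate of $W_i+K_i$, where $K_i$ is a function of the key symbols received by $D_i$. It is routed through one relay, to $D_i$ only.

Multicasting one common key and routing the ciphertexts is a special case.

**Theorem 5.** *In a two-layer network, $\mathcal R_{m-1}=\widetilde{\mathcal R}_{m-1}$. This region consists of the tuples $R$ for which there are $p_{ji}\ge0$, with $p_{ji}=0$ for $j\notin\mathcal M_i$, such that*

$$\sum_ip_{ji}\le1,\qquad R_i=\sum_jp_{ji},\qquad R_{\mathcal A}\le\sum_{j\in\mathcal M_{\mathcal A}\setminus\mathcal Z}\Big(1-\sum_{i\notin\mathcal A}p_{ji}\Big)\tag{10}$$

*for all $j$, $i$, $\mathcal A$ and all $\mathcal Z\subseteq[t]$ with $|\mathcal Z|\le k$. It equals the closure of the set of rate tuples of separated codes.*

**Outer Bound:** Let $R\in\widetilde{\mathcal R}_{m-1}$. Take profiles from Theorem 3 and put $p_{ji}=h_j(i\,|\,[m]\setminus\{i\})$. The chain rule and submodularity give

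$$h_j(\mathcal A)+\sum_{i\notin\mathcal A}p_{ji}\le h_j([m])\le1.$$

With $\mathcal A=\emptyset$ this is the first condition in (10). Substituting it in (6) gives the third. By (7), $R_i\le\sum_jp_{ji}$. We decrease the $p_{ji}$ until equality holds, which preserves the other two conditions.

**Achievable Rate Region:** The solutions $(R,p)$ of (10) form a rational polytope, so it suffices to treat a rational solution. Let $n$ be a common denominator. Give each relay $j$ its own $n$ coordinates of $x$. For each $i$, the relay reserves $np_{ji}$ of them for $D_i$ alone. It forwards the remaining coordinates to all its destinations.

Any $k$ edges are determined by the inputs of at most $k$ relays. The third condition in (10) therefore gives the first inequality in (4) for $r=nR$. The second inequality holds because $nR_{\mathcal A}$ coordinates are reserved for the destinations in $\mathcal A$. Hence Lemma 1 applies.

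Write $W_i=T_i'x_i+T_i''x_0$, where $x_i$ holds the coordinates reserved for $D_i$ and $x_0$ holds all unreserved coordinates. The matrix $T_i'$ is square. We include the nonzero polynomials $\det T_i'$ among those required not to vanish in Lemma 1.

Then $x\mapsto(x_0,W_{[m]})$ is a bijection, so $x_0$ is independent of the messages and can be drawn from the source's randomness. After relabeling $(T_i')^{-1}W_i$ as $W_i$, we have

$$x_i=W_i+K_i,\qquad K_i=-(T_i')^{-1}T_i''x_0.$$

The code is therefore separated.

Finally, in any separated code, $Y_{\mathcal C}$ is a function of $W_{\mathcal C}$ and the source's randomness. Thus (3) holds for every coalition, and the rates lie in $\mathcal R_{m-1}$. This proves Theorem 5. ∎

Combining Theorems 4 and 5, and noting that the path used for $c=2$ has three destinations, we obtain the following.

**Corollary 6.** *On two-layer networks with any $k\ge1$, separated codes achieve $\mathcal O$ if $m=2$, $\frac23\mathcal O$ if $m=3$, and $\frac12\mathcal O$ for all $m$. The constant $2/3$ is best possible for $m=3$, and $1/2$ is the best constant that does not depend on $m$.*

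**Example:** Consider the network of [1, Fig. 1], with $k=1$, $\mathcal M_1=\{1,2,4\}$, $\mathcal M_2=\{3,4,5,6\}$ and $\mathcal M_3=\{2,3\}$. The joint scheme of [1] achieves $(2,2,1)$. Suppose that this triple were achievable with $c=2$.

By (6), $h_2(1)=h_2(3)=1$. Then (7) gives $2\le2-h_4(2)$ for $D_1$, and $1\le1-h_3(2)$ for $D_3$. Thus $D_2$ can use only relays 5 and 6, and (6) gives $R_2\le1$, a contradiction. Every secure code for this triple therefore leaks information to some pair of destinations.

## VII. Secure Capacity for Fixed $c\ge2$

For $c\le1$ and for $c=m-1$, simple profiles suffice in Theorem 3. We now show that coalitions of bounded size can force a relay to realize an arbitrary polymatroid.

**Theorem 7.** *Fix $k\ge1$ and $c\ge2$. Given $\nu\ge1$, one can compute a two-layer network, a rational $\delta>0$ and an injective rational affine map $g\mapsto R(g)$ such that, for every polymatroid $g$ on $[\nu]$ with $g([\nu])=\delta$,*

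$$R(g)\in\widetilde{\mathcal R}_c\iff g\text{ is almost entropic}.$$

*Consequently:*

1. *No algorithm decides whether a given rational tuple belongs to $\widetilde{\mathcal R}_c$ for a given two-layer network.*
2. *For some two-layer network, $\widetilde{\mathcal R}_c$ is not a polytope, and it contains a tuple that linear codes cannot approach.*

**Construction:** Put $r(I)=1-\delta+g(I)$ for $I\subseteq[\nu]$. The table lists the *regular* destinations. Each has a demand $\rho_d$ and up to two regular *guards*. Anchors represent subsets of $[\nu]$, testers impose upper bounds on entropies, and witnesses impose lower bounds. We abbreviate $a_{\{\ell\}}$ to $a_\ell$.

| Destination $d$ | Regular guards | Demand $\rho_d$ |
|---|---|---|
| anchor $a_I$, for each $I\subseteq[\nu]$ | none | $r(I)$ |
| witness $w_{I,\ell}$, for each $I$ and $\ell\notin I$ | $a_I$ | $r(I\cup\{\ell\})-r(I)$ |
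| two testers for each $I$ | $a_I$ | $1-r(I)$ |
| one tester for each $J\subsetneq I$ | $a_I,\ a_J$ | $1-r(I)$ |
| first tester of $w_{I,\ell}$ | $w_{I,\ell},\ a_I$ | $1-r(I\cup\{\ell\})$ |
| second tester of $w_{I,\ell}$ | $w_{I,\ell},\ a_\ell$ | $1-r(\{\ell\})$ |

Complete the guards of each regular $d$ to a set $\mathcal G_d$ of size $c$ by adding new destinations, called *spies*. Each spy guards only one destination. The relays are as follows.

- A central relay, numbered $0$, is connected to all regular destinations.
- For each regular $d$ and each $b\in\mathcal G_d$, a *bundle* of $k$ relays is connected to $b$ and $d$ only. We say that this bundle is *owned* by $b$ and *guards* $d$.
- Each spy has one further relay, connected to it alone.

In $R(g)$, each spy has rate $1$. A regular destination $d$ has rate $\rho_d$ plus $k$ times the number of bundles it owns. We take $\delta=1/(6N_0)$, where $N_0$ is the total number of witnesses and testers. Each witness or tester has demand at most $\delta$. The rates of the anchors determine $g$, so the map is injective.

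**Outer Bound:** Suppose that profiles $h_j$ satisfy (6) and (7) for $R(g)$. For a bundle $\beta$ owned by $b$, define its *deficit*

$$\Delta_\beta=\sum_{j\in\beta}\big(1-h_j(b)\big)\ge0.$$

A spy has $k+1$ relays and rate $1$, so (6) forces its bundle to have zero deficit. For a regular $d$, (7) with $\mathcal A=\{d\}$ and $\mathcal C=\mathcal G_d$ gives

$$\rho_d+\sum_{\beta\text{ owned by }d}\Delta_\beta\ \le\ h_0(d|\mathcal G_d)+\sum_{\beta\text{ guarding }d}\Delta_\beta.\tag{11}$$

For testers we combine (11) with $h_0(d|\mathcal G_d)\le1-h_0(\mathcal G_d)$.

*Anchors.* Put $\varepsilon=h_0(a_I)-r(I)$. By (11) for $a_I$, the deficits of its bundles sum to at most $\varepsilon$. By (11) for the two testers whose only regular guard is $a_I$, two of these deficits are each at least $\varepsilon$. Hence $\varepsilon=0$, and all bundles owned by anchors have zero deficit. Using the testers guarded by two anchors, we conclude that

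$$h_0(a_I)=r(I),\qquad h_0(a_J|a_I)=0\quad\text{for }J\subseteq I.\tag{12}$$

*Witnesses.* The witness $w=w_{I,\ell}$ owns two bundles, which guard its first and second testers. Call their deficits $\Delta_1$ and $\Delta_2$. By (11) for $w$ and for its first tester,

$$\Delta_1+\Delta_2\le h_0(w,a_I)-r(I\cup\{\ell\})\le\Delta_1.$$

Thus $\Delta_2=0$ and $h_0(w,a_I)\ge r(I\cup\{\ell\})$. The second tester now gives $h_0(w|a_\ell)=0$. It follows that $h_0(a_I,a_\ell)\ge r(I\cup\{\ell\})$. With (12), this yields $h_0(a_{I\cup\{\ell\}}|a_I,a_\ell)=0$.

By induction on $|I|$, each of $\{a_I\}$ and $\{a_\emptyset\}\cup\{a_\ell:\ell\in I\}$ has conditional value zero given the other. Therefore

$$g(I)=h_0\big(\{a_\ell:\ell\in I\}\,\big|\,a_\emptyset\big).\tag{13}$$

A conditional entropy function is an average of entropy functions. Hence $g$ is almost entropic whenever $h_0$ is.

**Achievable Rate Region:** For almost entropic $g$, Appendix B constructs almost entropic profiles that satisfy (6) and (7). By Theorem 3, the equivalence follows.

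**Consequences:** Yashfe [12, Theorem 1] proved that no algorithm decides, given $\nu$ and an integer-valued set function on $[\nu]$, whether that function is almost entropic. We can reject inputs that are not polymatroids, accept the zero function, and rescale any other input so that $g([\nu])=\delta$. This proves the first claim.

For the second, take $\nu=4$. The almost entropic cone on four elements is not polyhedral [17], so $\widetilde{\mathcal R}_c$ is not a polytope. If linear codes approach $R(g)$, then $h_0$ is a limit of normalized rank functions of subspaces. By (13), so is $g$, which must then satisfy Ingleton's inequality. Some entropy functions on four elements violate that inequality [18]. This proves Theorem 7. ∎

## Appendix A. Proof of Achievability in Theorem 3

We work with $q=2$ and use the following result [19, Theorem 1]. Take $n$ i.i.d. copies of finite random variables $(Y_1,\dots,Y_m,Q)$. Let $K_i$ be the bin index of $Y_i^n$ under independent uniformly random binnings of rates $R_i'$. Suppose that $R'_{\mathcal A}<H(Y_{\mathcal A}|Q)$ for all nonempty $\mathcal A$. Then the law of $(K_{[m]},Q^n)$ approaches, in expected total variation, the product of the uniform law and the law of $Q^n$.

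Destinations with zero rate are sent nothing and removed. For the others put $R_i'=R_i-\varepsilon>0$, so that (6) and (7) are strict for nonempty $\mathcal A$.

Shrink each $h_j$ slightly and approximate it by the entropy function of finite random variables $(Y_{j,i})_i$. We can do this so that $H(Y_{j,[m]})<1$, the variable $Y_{j,i}$ is constant for $j\notin\mathcal M_i$, and the strict inequalities persist. Take the families for different $j$ to be independent, and put $Y_i=(Y_{j,i})_j$.

The right side of (6) is now $H(Y_{\mathcal A}|Q)$ with $Q=(Y_{j,[m]})_{j\in\mathcal Z}$. The right side of (7) is $H(Y_{\mathcal A}|Y_{\mathcal C})$. There are finitely many sets $\mathcal Z$ and $\mathcal C$. Hence one sequence of binnings has both of the following properties, up to vanishing total variation:

- For each $\mathcal Z$, the tuple $K_{[m]}$ is uniform and independent of $(Y^n_{j,[m]})_{j\in\mathcal Z}$.
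- For each $\mathcal C$, the tuple $K_{[m]\setminus\mathcal C}$ is uniform and independent of $Y^n_{\mathcal C}$.

Given the messages, the source samples $Y^n_{[m]}$ conditionally on $K_{[m]}=W_{[m]}$, and makes an arbitrary choice if this event has probability zero. Since $K_{[m]}$ is almost uniform, the resulting law of $(W_{[m]},Y^n_{[m]})$ is within $o(1)$ of the original law of $(K_{[m]},Y^n_{[m]})$.

The source sends relay $j$ an $n$-bit index of $Y^n_{j,[m]}$ if this sequence is typical, and a default index otherwise. The relay sends $D_i$ an index of the component $Y^n_{j,i}$ only. Destination $D_i$ outputs the bin index of $Y_i^n$.

All sequences are typical with probability tending to one, so the error probability vanishes. Any $k$ edges are determined by the inputs of at most $k$ relays. Thus, in each of (2) and (3), the joint law is within $o(1)$ of a product law. The messages have $O(n)$ bits, so Fano's inequality and the continuity of conditional entropy make the left sides of (1)–(3) equal to $o(n)$. Letting $\varepsilon\to0$ completes the proof. ∎

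## Appendix B. Proof of Achievability in Theorem 7

**Profiles.** Give $a_I$ the label $I$, give $w_{I,\ell}$ the label $\{\ell\}$, give each tester the label $[\nu]$, and give each spy the empty label. Let $\sigma(\mathcal A)$ be the union of the labels in $\mathcal A$, and put

$$h_0(\mathcal A)=(1-\delta)\,\mathbf 1[\mathcal A\text{ contains an anchor}]+g(\sigma(\mathcal A)).$$

This is a sum of two almost entropic functions, and it is at most one. From the table, $\rho_d=h_0(d|\mathcal G_d)$ for every regular $d$.

A spy receives the whole input of its private relay. The owner of a bundle receives the whole input of each relay in it. The guarded destination receives the following fraction of each of these inputs:

- all of it, if the owner is a spy;
- $2\delta/k$, if the owner is regular and the guarded destination is a witness;
- $\delta/k$, if the owner is regular and the guarded destination is a tester.

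These profiles describe nested sets of independent symbols, so they are almost entropic.

**Verification of (7).** Fix disjoint sets $\mathcal A\neq\emptyset$ and $\mathcal C$, with $|\mathcal C|\le c$. Let $\mathcal A'$ be the set of regular members of $\mathcal A$, and let $\mu$ be the number of anchors in $\mathcal A$. The following disjoint groups of relays contribute to the right side of (7).

- The private relays of the spies in $\mathcal A$ account for the rates of these spies.
- The bundles owned by members of $\mathcal A'$ contribute $k$ each, less what members of $\mathcal C$ receive from them. Call the total loss $\Lambda$. Only witnesses and testers in $\mathcal C$ cause a loss, of at most $2\delta$ each.
- A bundle owned by a spy is *free* if one of its two destinations is in $\mathcal A$ and neither is in $\mathcal C$. It contributes $k$. Let $s$ be the number of free bundles.
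- A member $d$ of $\mathcal A'$ is *covered* if it has a regular guard outside $\mathcal A\cup\mathcal C$. The corresponding bundle contributes at least $\rho_d$, and at least $\rho_d+\delta$ if $d$ is a witness. Let $B$ be the total contribution of such bundles.
- The central relay contributes $h_0(\mathcal A|\mathcal C)$.

It therefore suffices to prove

$$\sum_{d\in\mathcal A'}\rho_d+\Lambda\ \le\ ks+B+h_0(\mathcal A|\mathcal C).\tag{14}$$

The left side is at most $\mu+3N_0\delta=\mu+\frac12$.

**Case 1: $\mu\ge1$.** Put $s'=s+\mathbf 1[\mathcal C\text{ contains no anchor}]$. If $\mathcal C$ contains no anchor, then $h_0(\mathcal A|\mathcal C)\ge1-\delta$. So the right side of (14) is at least $s'-\delta$, and we are done if $s'\ge\mu+1$.

The anchors in $\mathcal A$ have $c\mu$ spies. The coalition contains at most $c$ spies, and at most $c-1$ if it contains an anchor. Hence $s'\ge c(\mu-1)+1$. Since $c\ge2$, only $\mu=s'=1$ remains.

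Let $a_I$ be the anchor in $\mathcal A$. Then $\mathcal C$ consists either of all $c$ spies of $a_I$, or of $c-1$ of them and an anchor $a_J$. In both cases $\Lambda=0$. No other member of $\mathcal A'$ has a spy guard, since that would give another free bundle. The other members of $\mathcal A'$ are therefore testers with two regular guards.

- If $\mathcal C$ consists of the $c$ spies, all these testers are covered. The remaining demand is $r(I)\le h_0(\mathcal A|\mathcal C)$.
- Otherwise $s=1$, and only a tester guarded by $a_I$ and $a_J$ can be uncovered. There is at most one such tester. The remaining demand is at most $r(I)+1-r(I\cup J)\le1\le ks$.

**Case 2: $\mu=0$.** If $s\ge1$, then (14) is immediate. Assume $s=0$, so that every spy guard of a member of $\mathcal A'$ belongs to $\mathcal C$.

**Case 2A: $\mathcal A'$ contains no witness.** Testers own no bundles, so $\Lambda=0$. An uncovered tester $d$ has all its guards in $\mathcal C$, which means that $\mathcal C=\mathcal G_d$. Distinct testers have distinct guard sets, so there is at most one such $d$. Its demand is $h_0(d|\mathcal C)\le h_0(\mathcal A|\mathcal C)$.

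**Case 2B: $\mathcal A'$ contains a witness $w=w_{I,\ell}$.** Then $\mathcal C$ contains the $c-1$ spies of $w$ and at most one other destination.

Suppose first that $\mathcal C$ contains no anchor. Every witness and tester has an anchor among its guards, so all of $\mathcal A'$ is covered. A loss can arise only from a single tester in $\mathcal C$ that is guarded by a witness in $\mathcal A$. Thus $\Lambda\le\delta$, and the surplus of $w$ pays for it.

Suppose next that $\mathcal C$ contains an anchor $a$. Then $\Lambda=0$, and the members of $\mathcal A'$ other than $w$ are testers with two regular guards. Only two members can be uncovered: $w$, if $a=a_I$, and the tester $d$ guarded by $w$ and $a$, if there is one in $\mathcal A$. When uncovered, their demands are $h_0(w|a)$ and $h_0(d|w,a)$. By the chain rule, the uncovered demands sum to at most $h_0(\mathcal A|\mathcal C)$. This proves (14) in all cases.

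**Verification of (6).** Use the same accounting with $\mathcal C=\emptyset$, so that $\Lambda=0$. Removing the relays in $\mathcal Z$ costs at most $k$. It therefore suffices that (14) hold with a surplus of $k$.

If $\mu\ge1$, then $s\ge2\mu$. The right side of (14) is at least $2k\mu+1-\delta\ge k+\mu+\frac12$, as required.

If $\mu=0$, then all of $\mathcal A'$ is covered, and any free bundle supplies the surplus. If there is no free bundle, then $\mathcal A$ consists only of testers with two regular guards, and we check (6) directly. Each such tester $d$ receives $\delta/k$ from each of the $2k$ relays that guard it, and these relays serve no other member of $\mathcal A$. At least $k$ of them lie outside $\mathcal Z$, and they contribute at least $\delta\ge\rho_d$. This proves (6). ∎
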